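\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand\Real{\mathbb{R}}
\newcommand\Merit{\mathscr{M}}
\DeclareMathOperator{\co}{co}

\title{Proving Soundness of Min-Max Control Barrier Functions\\
For Switched Affine Systems Without Nonsmooth Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the soundness theorem of Kamali, Berger and Sankaranarayanan for
control barrier functions (CBFs) of continuous-time switched affine systems.
The barrier $B$ is a maximum or a minimum of finitely many affine pieces.
Wherever $B\le0$, some mode is assumed to satisfy a strict decrease condition
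with rate $\lambda$ for all the active pieces. The theorem states that, under
the switching rule associated with $B$, every solution with $B(x(0))\le0$
obeys $B(x(t))\le e^{-\lambda t}B(x(0))$. We give a short proof that never
differentiates $B$. Our approach minimizes $e^{\lambda t}B(x(t))$ over a
compact time interval and integrates a single affine piece next to the
minimizer. It needs no generalized gradient, set-valued Lie derivative,
nonsmooth chain rule or comparison principle. The proof includes the initial
states with $B(x(0))=0$, for which the original argument has a gap. Finally,
it applies unchanged to nested minima and maxima that satisfy the same
decrease condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study why a piecewise affine control barrier function keeps a switched
affine system safe. In such a system, the controller chooses among finitely
many dynamics $\dot x=A_lx+b_l$. A barrier $B$ is negative on the initial
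states and positive on the unsafe ones, so that safety follows if the choices
can hold the state inside $\{B\le0\}$. Kamali, Berger and
Sankaranarayanan~\cite{KBS} formulate a decrease condition for $B$ and build a
switching rule from a merit function. Their central result is the soundness
theorem~\cite[Theorem~19]{KBS}: every closed-loop solution with $B(x(0))\le0$
satisfies
\[ B(x(t))\le e^{-\lambda t}B(x(0))\le0 . \]
The safety guarantee for each barrier that they synthesize rests on this bound.

In this paper, we give an elementary proof of that theorem, with the same
hypotheses, the same switching rule and the same notion of solution. There are
three obstacles: $B$ is not differentiable, the feedback is discontinuous, and
the decrease condition says nothing where $B>0$. One observation removes all of
them. Near a state $y$ with $B(y)\le0$, each mode that the rule selects
satisfies the decrease inequality for each piece that is active \emph{at $y$},
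and no other piece is active. Therefore, on a short arc of a trajectory
starting at $y$, any piece that is active at the end of the arc is also active
at its start. We integrate that one affine function, and never need to know
which pieces are active in between.

The argument uses only continuity, the existence of a minimum on a compact
interval, and the fundamental theorem of calculus. The tree search by
which~\cite{KBS} finds barriers is independent of soundness, and we do not
treat it.

\smallskip
\noindent\textit{Organization:} Section~\ref{sec:problem} defines the closed
loop. Section~\ref{sec:cbf} recalls the barriers and their switching rule.
Section~\ref{sec:sound} proves soundness, and Section~\ref{sec:minmax} covers
min and min-max barriers.

\smallskip
\noindent\textit{Appendix:} Appendix~\ref{app:exist} shows that closed-loop
solutions exist for all time. The soundness proof does not depend on it.

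\subsection{Related Work}\label{sec:related}

\noindent\textit{The Original Proof:} The definitions and the soundness theorem
are due to Kamali et al.~\cite{KBS}, and theirs is the only earlier proof of it
that we know. After analyzing the switching rule, they combine Clarke's formula
for the generalized gradient of a maximum~\cite{Clarke}, three lemmas on weak
Lie derivatives, a nonsmooth chain rule and a comparison principle
(see~\cite[Sections~4.1--4.2]{KBS}). Lemma~\ref{lem:local} and one integral
replace all of these steps. We retain one of their ideas, which is to solve the
quadratic that defines the merit function~\cite[Proposition~8]{KBS}, although
we need no case distinction for it.

\smallskip
\noindent\textit{Nonsmooth Approaches:} Glotfelter et al.~\cite{GCE} analyze
minima and maxima of barrier functions through generalized gradients. Della
Rossa et al.~\cite[Lemma~2]{DTZ} establish a chain rule for max-min Lyapunov
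functions along solutions of differential inclusions. Both works estimate the
derivative of the nonsmooth function itself, which we avoid. The fact that such
a function is described near a point by the pieces active at that point is
standard; see~\cite[Lemma~1]{DTZ} for a sharper form.

\smallskip
\noindent\textit{Single-Piece Arguments:} The closest antecedents of our proof
follow one smooth constraint as a trajectory leaves an intersection of sets.
Maghenem and Sanfelice~\cite[Theorem~1]{MS} integrate a violated constraint,
assuming a flow condition in a neighborhood outside the set.
Kamaldar~\cite[Theorem~3]{Kamaldar} isolates a violated constraint at the exit
time and applies a comparison lemma, assuming a locally Lipschitz feedback that
enforces all nearly active constraints. Thus, the idea of following one piece
is not new. Here, the feedback is discontinuous, the condition outside the set
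has to be derived, and the conclusion is a bound on $B$ at all times. Choosing
the piece at the end of the arc yields this bound for minima and maxima alike.

\smallskip
\noindent\textit{Classical Ideas:} Taking an extremum over a compact interval
is the textbook way to deduce monotonicity from a one-sided local condition.
The persistence of maximizing modes in Lemma~\ref{lem:local} is the finite case
of the idea behind Berge's maximum theorem. Both steps are proved in full
below.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$. The transpose of $c$ is $c^\top$, the Euclidean
norm is $\|\cdot\|$, and $\co V$ is the convex hull of $V$.

\section{Problem Statement}\label{sec:problem}

\begin{defn}[Closed-Loop System]
A switched affine system consists of modes $f_l(x)=A_lx+b_l$, $l\in[m]$, with
$A_l\in\Real^{n\times n}$ and $b_l\in\Real^n$. A switching rule $\sigma$
assigns a set $\sigma(x)\subseteq[m]$ to each $x\in\Real^n$. A \emph{solution}
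under $\sigma$ is a map $x:[0,T)\to\Real^n$, with $0<T\le\infty$, that is
absolutely continuous on compact intervals and satisfies
\begin{equation}\label{eq:loop}
 \dot x(t)\in F(x(t))\ \text{ for almost every } t,
 \qquad\text{where } F(w)=\co\{f_l(w)\mid l\in\sigma(w)\}.
\end{equation}
\end{defn}

The convex hull allows sliding motions, and solutions need not be unique. Given
an initial set $X_0$ and an unsafe set $X_u$, the goal is to show that
\emph{every} solution that starts in $X_0$ avoids $X_u$.

\begin{exmp}\label{ex:line}
Let $n=1$, $f_1=-1$ and $f_2=1$. Take $\sigma(x)=\{1\}$ for $x\le0$ and
$\sigma(x)=\{2\}$ for $x>0$. The selected mode points to the left everywhere on
$(-\infty,0]$, and yet the solution $x(t)=t$ leaves this set. Hence, a proof
that a closed set is invariant has to use the values of the rule outside it.
\end{exmp}

\section{Polyhedral Control Barriers}\label{sec:cbf}

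Fix $\lambda\in\Real$ and affine pieces $\varphi_i(x)=c_i^\top x-d_i$,
$i\in[k]$. Let $B=\max_{i\in[k]}\varphi_i$, and put
\[ K=\{x\mid B(x)\le0\},\qquad
   a_{il}(x)=c_i^\top f_l(x)+\lambda\varphi_i(x). \]
We assume that $K\ne\emptyset$, since otherwise there is nothing to prove. The
\emph{active pieces} and the \emph{decreasing modes} at $x$ are, respectively,
\[ I(x)=\{i\in[k]\mid\varphi_i(x)=B(x)\},\qquad
   L(x)=\{l\in[m]\mid a_{il}(x)<0\text{ for all }i\in I(x)\}. \]

\begin{defn}[Control Barrier {\cite[Definition~3]{KBS}}]
The function $B$ is a control barrier if
\begin{description}
\item[(C1)] $B(x)<0$ for all $x\in X_0$;
\item[(C2)] $B(x)>0$ for all $x\in X_u$;
\item[(C3)] $L(x)\ne\emptyset$ for all $x\in K$.
\end{description}
\end{defn}

\subsection{The Switching Rule}

\begin{defn}[Associated Rule {\cite[Definition~7]{KBS}}]\label{def:rule}
The \emph{merit} of mode $l$ at $x$ is
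$\Merit(x,l)=\min_{i\in[k]}\Merit_i(x,l)$, where
\begin{equation}\label{eq:merit}
 \Merit_i(x,l)=\max\bigl\{\tau\ge0\ \bigm|\
 \tau^2+a_{il}(x)\,\tau\le|B(x)-\varphi_i(x)|\bigr\}.
\end{equation}
The \emph{associated rule} has $l\in\sigma(x)$ if and only if $l$ maximizes
$\Merit(z,\cdot)$ for some point $z$ of $K$ nearest to $x$.
\end{defn}

Since $B\ge\varphi_i$, formula~\eqref{eq:merit} is a rearrangement
of~\cite[Eq.~(7)]{KBS}. For $x\in K$ the nearest point is $x$ itself, so that
this wording includes both cases of the original definition.

\begin{prop}\label{prop:merit}
Each function $\Merit(\cdot,l)$ is continuous and nonnegative, and
$\Merit(x,l)>0$ if and only if $l\in L(x)$.
\end{prop}
\begin{proof}
Write $a=a_{il}(x)$ and $g=|B(x)-\varphi_i(x)|$. As $g\ge0$, the quadratic
$\tau^2+a\tau-g$ has real roots and the larger one is nonnegative. Thus,
\[ \Merit_i(x,l)=\tfrac12\bigl(\sqrt{a^2+4g}-a\bigr). \]
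This is continuous in $x$. It vanishes exactly when $g=0$ and $a\ge0$, that is,
when $i\in I(x)$ and $a_{il}(x)\ge0$. Now take the minimum over $i$.
\end{proof}

\section{Soundness of Polyhedral Barriers}\label{sec:sound}

Throughout this section, $B$ satisfies (C3) and $\sigma$ is its associated
rule. First, we describe the pieces and modes that can occur near a point of
$K$. Then, we apply this description at one point of a trajectory.

\subsection{Local Analysis}

\begin{lem}\label{lem:local}
For each $y\in K$ there is $r>0$ such that every $w\in\Real^n$ with
$\|w-y\|<r$ satisfies
\[ \textup{(a)}\ \ I(w)\subseteq I(y),\qquad\qquad
   \textup{(b)}\ \ a_{il}(w)<0\ \text{ for all } i\in I(y),\ l\in\sigma(w). \]
\end{lem}
\begin{proof}
By (C3), we can fix $l^*\in L(y)$. Consider the finitely many strict
inequalities
\begin{align}
 |B(w)-\varphi_i(w)|&>0 && \text{for } i\notin I(y),\label{eq:pieces}\\
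 a_{il}(w)&<0 && \text{for } i\in I(y),\ l\in L(y),\label{eq:decrease}\\
 \Merit(w,l)&<\Merit(w,l^*) && \text{for } l\notin L(y).\label{eq:modes}
\end{align}
They hold at $w=y$, the last by Proposition~\ref{prop:merit}. By continuity,
they hold on a ball $\|w-y\|<2r$.

Let $\|w-y\|<r$. Then \eqref{eq:pieces} gives (a). If $z$ is a point of $K$
nearest to $w$, then $\|z-w\|\le\|y-w\|<r$, and so $\|z-y\|<2r$. By
\eqref{eq:modes} at $z$, all maximizers of $\Merit(z,\cdot)$ lie in $L(y)$.
Hence $\sigma(w)\subseteq L(y)$, and \eqref{eq:decrease} gives (b).
\end{proof}

\subsection{The Soundness Theorem}

\begin{thm}[{cf.~\cite[Theorem~19]{KBS}}]\label{thm:main}
Let $B=\max_i\varphi_i$ satisfy \textup{(C3)} with $\lambda\in\Real$. Let
$x:[0,T)\to\Real^n$ be any solution under the associated rule with
$B(x(0))\le0$. Then
\[ B(x(t))\le e^{-\lambda t}B(x(0))\le0\qquad\text{for all } t\in[0,T), \]
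and the first inequality is strict for $t>0$. In particular, if \textup{(C1)}
and \textup{(C2)} also hold, no solution that starts in $X_0$ reaches $X_u$.
\end{thm}
\begin{proof}
Put $h(u)=e^{\lambda u}B(x(u))$. Fix $t\in(0,T)$, and let $s$ be any minimizer
of the continuous function $h$ on $[0,t]$. It suffices to show that $s=t$,
because then $h(t)<h(0)$.

Suppose that $s<t$. Since $h(s)\le h(0)\le0$, the point $y=x(s)$ lies in $K$.
Take $r$ from Lemma~\ref{lem:local}, and choose $s'\in(s,t]$ such that
$\|x(u)-y\|<r$ for all $u\in[s,s']$. Pick $i\in I(x(s'))$. By (a), we have
$i\in I(y)$ as well. Thus, $h$ agrees at both $s$ and $s'$ with the absolutely
continuous function $u\mapsto e^{\lambda u}\varphi_i(x(u))$, and
\[ h(s')-h(s)=\int_s^{s'}e^{\lambda u}
   \bigl[c_i^\top\dot x(u)+\lambda\varphi_i(x(u))\bigr]\,du . \]
By \eqref{eq:loop}, for almost every $u$ the bracket is a convex combination of
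the numbers $a_{il}(x(u))$ with $l\in\sigma(x(u))$. These are negative by (b).
Hence $h(s')<h(s)$, which contradicts the choice of $s$.
\end{proof}

\begin{rem}[Initial States on the Boundary]
The proof in~\cite{KBS} ends with a comparison
principle~\cite[Theorem~16]{KBS} for the inequality
$\frac{d}{dt}g(x(t))<\alpha(g(x(t)))$, where $\alpha(v)=-\lambda v$ for $v\le0$
and $\alpha(v)=\infty$ for $v>0$. That principle is valid when $g(x(0))<0$, but
fails when $g(x(0))=0$. Indeed, for $\dot x=1$, $x(0)=0$ and $g(x)=x$, the
inequality holds at every $t>0$ although $g(x(t))>0$. Moreover, for $B(x)=x$
and $\lambda=0$, the rule of Example~\ref{ex:line} coincides with the
associated rule on $K$. So this case cannot be settled using only the behavior
of $\sigma$ on $K$. Our proof includes it because the point $w$ in
Lemma~\ref{lem:local} may lie outside $K$.
\end{rem}

\section{Min and Min-Max Barriers}\label{sec:minmax}

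No separate argument is needed for minima. Call $B$ a \emph{continuous
selection} of $\varphi_1,\dots,\varphi_k$ if it is continuous and equals one of
these pieces at each point. Examples are $\min_i\varphi_i$ and all expressions
built from the pieces by nesting $\min$ and $\max$. For such a function, define
$K$, $I$, $L$, $\Merit$ and $\sigma$ exactly as in Section~\ref{sec:cbf}. When
$B=\min_i\varphi_i$, condition (C3) becomes condition (C$'$3)
of~\cite[Definition~21]{KBS}, and \eqref{eq:merit} becomes the merit function
of~\cite[Eq.~(13)]{KBS}.

\begin{thm}\label{thm:selection}
The conclusions of Theorem~\ref{thm:main} hold for every continuous selection
$B$ of finitely many affine pieces that satisfies \textup{(C3)} with some
$\lambda\in\Real$, under its associated rule.
\end{thm}
\begin{proof}
Apart from (C3), the proofs of Proposition~\ref{prop:merit},
Lemma~\ref{lem:local} and Theorem~\ref{thm:main} use only two properties of
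$B$: it is continuous, and $I(x)$ is never empty.
\end{proof}

The set $K$ need not be convex now, so a state can have several nearest points
in $K$. Definition~\ref{def:rule} admits all of them. Breaking ties can only
remove solutions, and therefore preserves the bound.

We also recover the combination of several barriers
from~\cite[Section~6]{KBS}.

\begin{cor}
Let $B_1,\dots,B_N$ be continuous selections of affine pieces, each satisfying
\textup{(C2)} and \textup{(C3)} with its own rate. If $\min_jB_j(x_0)\le0$, fix
an index $p$ with $B_p(x_0)\le0$. Every solution from $x_0$ under the rule
associated with $B_p$ stays in $\{\min_jB_j\le0\}$ and avoids $X_u$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:selection}, such a solution stays in $\{B_p\le0\}$, which
misses $X_u$ by (C2).
\end{proof}

\section{Conclusion}

We have proved the soundness theorem of~\cite{KBS} from the quadratic formula,
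the persistence of finitely many strict inequalities, and one integral. Under
the strict decrease condition (C3), the same proof handles maxima, minima and
their nested combinations, every real rate $\lambda$, and all initial states
with $B\le0$.

\appendix
\section{Existence and Completeness of Solutions}\label{app:exist}

Theorems~\ref{thm:main} and~\ref{thm:selection} apply to whatever solutions
exist. To show that they are not vacuous, we reprove the companion
results~\cite[Theorems~9--11]{KBS} by standard arguments. We use the classical
existence theorem~\cite[\S7]{Filippov}: if a set-valued map $F$ on $\Real^n$ is
upper semicontinuous with nonempty, compact, convex values, then
$\dot x\in F(x)$ has a solution from each initial state on some interval of
positive length.

\begin{prop}
Let $B$ be a continuous selection of affine pieces that satisfies
\textup{(C3)}, with $K\ne\emptyset$. Its associated rule has nonempty values,
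each set $\{x\mid l\in\sigma(x)\}$ is closed, and $\sigma(y)\subseteq L(y)$ for
$y\in K$. A solution exists from every initial state, and every maximal
solution is defined on $[0,\infty)$.
\end{prop}
\begin{proof}
Nearest points exist because $K$ is closed and nonempty, so
$\sigma(x)\ne\emptyset$. Lemma~\ref{lem:local}(b) with $w=y$ gives
$\sigma(y)\subseteq L(y)$. Let $x_j\to x$ and $l\in\sigma(x_j)$, so that $l$
maximizes $\Merit(z_j,\cdot)$ for a point $z_j$ of $K$ nearest to $x_j$. We have
$\|x_j-z_j\|\le\|x_j-v\|$ for every $v\in K$. Hence $(z_j)$ is bounded, and a
subsequence converges to a point $z$ of $K$ nearest to $x$. By continuity, $l$
maximizes $\Merit(z,\cdot)$. Thus $l\in\sigma(x)$, which proves closedness.

As there are finitely many modes, closedness gives
$\sigma(w)\subseteq\sigma(x)$ for $w$ near $x$. Let $C$ bound all the operator
norms $\|A_l\|$ and all $\|b_l\|$. For such $w$, each point of $F(w)$ is within
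$C\|w-x\|$ of $F(x)$. So $F$ is upper semicontinuous, and the existence theorem
applies. Finally, a solution on $[0,T)$ with $T<\infty$ satisfies
$\|\dot x\|\le C(1+\|x\|)$ almost everywhere. By Gr\"onwall's inequality it is
bounded, and therefore Lipschitz. It thus has a limit at $T$, from which the
existence theorem continues it.
\end{proof}

\end{document}
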